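\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\isum}{\sideset{}{'}\sum}
\begin{document}

\title{\bfseries The time cost of noise-based control of opinion dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Weak noise on any nonempty set of agents is known to bring the Hegselmann--Krause model on $[0,1]$ to a quasi-consensus in finite time. We determine how long this takes. Let $m$ of the $n$ agents receive i.i.d.\ zero-mean noise of variance $\sigma^2$ and amplitude at most $\delta$, and let $\epsilon$ be the confidence threshold. Assume that $\delta<\epsilon/3$, or that $\delta<\epsilon/2$ and the noise is symmetric and unimodal. We prove that the expected time to quasi-consensus is at most $Cn^2/(m\sigma^2)$ for every initial state and every choice of the controlled agents, where $C$ depends only on $\epsilon$ and $\delta$. When $\epsilon+4\delta<1$, the bound is attained up to a constant factor. Some restriction on the noise is needed: for $\epsilon\le1/4$, a single agent with noise $\pm\delta$, $3\epsilon/4<\delta\le\epsilon$, can need a time exponential in $n$.
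\end{abstract}

\section{Introduction}
In the Hegselmann--Krause (HK) model \cite{HK,Krause}, every agent repeatedly adopts the average of the opinions within distance $\epsilon$ of its own. The group usually freezes into several clusters. Random perturbations can remove this disagreement, and they require no measurement of anyone's opinion. This makes them an attractive means of control, provided that they work in a reasonable time.

Su, Chen and Hong \cite{SCH} proved that weak noise on all agents leads to a quasi-consensus, and the result was extended to the real line in \cite{SGCC}. Su, Chen and Yu \cite{SCY} perturbed one agent of an already frozen configuration and estimated the merging time, for a noise strength that shrinks with the group size. The work closest to ours is that of Su, Chen, Yu and Chen \cite{SCYC}. Their main theorem allows any initial state and any set of $m\ge1$ controlled agents. It states that zero-mean noise gives a quasi-consensus almost surely in finite time if its amplitude is at most $\epsilon/2$, or at most $\epsilon$ when $m=1$. More recently, Su, Jiang, Yu and Chen \cite{SJYC} showed that the expected time is finite in a bounded space of any dimension when all agents are noisy.

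The theorems of \cite{SCH,SCYC,SJYC} do not say how the time depends on $n$ and $m$. Their proofs wait for a prescribed run of favorable noise values, and the resulting bounds are at least exponential in $n$. A much shorter time is suggested by the picture of clusters as coalescing random walks, developed for diffusive models with noise on all agents by Garnier, Papanicolaou and Yang \cite{GPY} and by Gerber et al.\ \cite{GGHPS}. That picture presupposes well-separated clusters. Under partial control, moreover, the extreme clusters may contain no noisy agent, while the noisy agents may be held in the interior by their neighbors.

In this paper we prove that the worst-case expected time has order $n^2/(m\sigma^2)$, where $\sigma^2$ is the noise variance. The upper bound holds for all zero-mean noise of amplitude $\delta<\epsilon/3$. For symmetric unimodal noise, such as uniform noise, it holds for all $\delta<\epsilon/2$, which for $m\ge2$ is the whole range below the critical strength. The lower bound holds when $\epsilon+4\delta<1$. To our knowledge, no polynomial bound for arbitrary initial states and controlled sets has been published. Our assumptions on the noise are stronger than those of \cite{SCYC}, and we show that the bound is false under theirs.

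Section~\ref{model} describes the model. Section~\ref{results} states and proves the main results, with one lemma deferred to the Appendix. Section~\ref{examples} contains examples, and Section~\ref{conclusions} concludes.

\section{Definitions and model}\label{model}
We use the model of \cite{SCYC}. Let $\V=\{1,\dots,n\}$ with $n\ge2$, let $\epsilon\in(0,1]$, and let $\mathcal S\subset\V$ be a set of $m\ge1$ controlled agents. For $x(t)\in[0,1]^n$ put
\begin{equation}\label{avg}
\N(i,x(t))=\{j:|x_j(t)-x_i(t)|\le\epsilon\},\qquad
y_i(t)=\frac1{|\N(i,x(t))|}\sum_{j\in\N(i,x(t))}x_j(t).
\end{equation}
The opinions evolve by
\begin{equation}\label{update}
x_i(t+1)=\Pi\big(y_i(t)+\xi_i(t+1)\big),
\end{equation}
where $\Pi$ is the projection onto $[0,1]$ and $\xi_i(t)=0$ for $i\notin\mathcal S$. The noises are independent, and the law of $\xi_i(t)$ does not depend on $t$. Write $\sigma_i^2$ for its variance and $v=\sum_i\sigma_i^2$.

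\begin{defn}
Let $d_\V(t)=\max_{i,j}|x_i(t)-x_j(t)|$. The \emph{quasi-consensus time} is $T=\min\{t:d_\V(t')\le\epsilon\text{ for all }t'\ge t\}$.
\end{defn}

If $d_\V(t)\le\epsilon$, all $y_i(t)$ coincide. So for noise of amplitude at most $\epsilon/2$, $T$ is the first time at which $d_\V(t)\le\epsilon$, as observed in \cite{SCH}.

We call a law \emph{symmetric unimodal} if it is a mixture of uniform laws on intervals $[-r,r]$, $r\ge0$. This includes every even density that is nonincreasing on $[0,\infty)$. Our proof uses only the following property of the noise.

\begin{defn}
Let $0<\delta<h<\epsilon-\delta$ and $\eta>0$. A random variable $\xi$ is \emph{$(\delta,h,\eta)$-admissible} if $\E\xi=0$, $|\xi|\le\delta$, and for both $\zeta=\xi$ and $\zeta=-\xi$,
\begin{equation}\label{adm}
\E\big[(u+\zeta-\min\{u,\eta\})\one_{\{u+\zeta\le h\}}\big]\ge0\qquad\text{for all }u\ge0 .
\end{equation}
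\end{defn}

The zero variable is admissible, and admissibility is preserved when $\eta$ decreases.

\section{Main Results}\label{results}
We state the i.i.d.\ case first. It will follow from an upper and a lower bound for independent noises.

\begin{thm}\label{main}
Let the noises of the controlled agents be i.i.d.\ with mean zero, variance $\sigma^2>0$ and $|\xi_i(t)|\le\delta$. Suppose that (a) $\delta<\epsilon/3$, or (b) $\delta<\epsilon/2$ and the law is symmetric unimodal.
\begin{itemize}
\item[(i)] There is $C=C(\epsilon,\delta)$ such that for all $n$, $\mathcal S$ and $x(0)$,
\[
\E T\le\frac{Cn^2}{m\sigma^2},\qquad \Prob\Big\{T>k\,\frac{Cn^2}{m\sigma^2}\Big\}\le2^{-k}\quad(k=1,2,\dots).
\]
\item[(ii)] If $\epsilon+4\delta<1$, then for all $n$ and $\mathcal S$ there is $x(0)$ with
\[
\E T\ge\frac{(1-\epsilon-4\delta)^2}{450}\cdot\frac{n^2}{m\sigma^2}.
\]
\end{itemize}
\end{thm}

Thus the worst-case time is quadratic in $n$ for one controlled agent and linear for a fixed fraction of controlled agents. The condition in (ii) holds automatically when $\epsilon\le1/3$.

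\begin{thm}\label{upper}
Suppose that all noises are $(\delta,h,\eta)$-admissible and $v>0$. There is $C=C(\epsilon,\delta,h,\eta)$ such that, for every $x(0)$, we have $\E T\le Cn^2/v$ and $\Prob\{T>kCn^2/v\}\le2^{-k}$ for all integers $k\ge1$.
\end{thm}

The proof rests on two observations. The leftmost large cluster is nearly a submartingale, so on a bounded interval it can accumulate only a bounded amount of drift and variance. Also, once its drift is bounded, it has few links to the agents on its right, so those agents form a nearly closed system on a shorter interval. This sets up an induction on the length of the interval. Following the leftmost agent is a familiar device for the noise-free model \cite{BBCN}. Here we must follow a large cluster instead, and control the few agents that it leaves behind.

Until the end of the proof of Theorem~\ref{upper}, and in the Appendix, we rescale so that the threshold is $1$ and the opinion space is $[0,D]$, where $D=1/\epsilon$. We decrease $\eta$ so that
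\[
30\eta\le\min\{h-\delta,\,1-\delta-h\},\qquad\text{hence}\qquad 2\delta\le1-60\eta,
\]
and we put $w=\delta+5\eta$.

\emph{Step $t$} leads from $y(t)$ through $x(t+1)$ to $y(t+1)$. Within this step we abbreviate
\[
y_i=y_i(t),\quad \xi_i=\xi_i(t+1),\quad x_i=x_i(t+1),\quad y_i'=y_i(t+1),
\]
and $\N_i=\N(i,x(t+1))$, $d_i=|\N_i|$. We have $x_i=y_i+\xi_i+c_i^0-c_i$, where $c_i^0=(-y_i-\xi_i)_+$ and $c_i=(y_i+\xi_i-D)_+$. Let $\F_t$ be generated by the noises up to time $t$, and let $\E_t$, $\Prob_t$ denote conditioning on $\F_t$.

\begin{lem}\label{basic}
In every step:
(i) $|x_i-y_i|\le\delta$, and $x_i\le x_j$ implies $y_i'\le y_j'$;
(ii) $\sum_{i\in\N_j}1/d_i\le2$ for every $j$;
(iii) $\Prob_t\{x_i\ge y_i-\eta\}\ge\eta$ and $\Prob_t\{x_i\le y_i+\eta\}\ge\eta$.
\end{lem}
\begin{proof}
The first claim of (i) is clear. The second is the usual order preservation \cite{Krause}: passing from $\N_i$ to $\N_j$ deletes opinions at the bottom and adds opinions at the top. For (ii), the neighbors of $j$ on one side of $x_j$ are mutual neighbors, so each side contributes at most $1$. For (iii), $p=\Prob\{\xi_i\ge-\eta\}$ satisfies $0\le\delta p-\eta(1-p)$, so $p\ge\eta$. The other bound is symmetric.
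\end{proof}

The induction concerns parts of the population that may interact with the rest.

\begin{defn}
Let $\alpha\le\beta$ be bounded stopping times and let $b$ be $\F_\alpha$-measurable. A \emph{subsystem} on $[\alpha,\beta)$ with right end $b$ and width $\ell$ is an adapted sequence of sets $I_t\subset\V$, $\alpha\le t<\beta$, such that $y_i(t)\in[b-\ell,b]$ for $i\in I_t$. We put $I_\beta=\emptyset$. The steps $\alpha\le t<\beta-1$ are \emph{inner}, and $\sum'$ denotes summation over them.

In step $t$, an agent $j$ is \emph{remote} if $x_j\ge b+w$. It is an \emph{intruder} if it is neither remote nor in $I_t$. Let $X_{t,i}$ be the number of intruders in $\N_i$, and put
\[
X_t=\sum_{i\in I_t}X_{t,i},\qquad J_t=|I_{t+1}\setminus I_t|,\qquad\Gamma_t=\sum_{i\in I_t}c_i .
\]
Let $Y_t$ count the pairs $(i,j)$ with $i\in I_t$, $y_i'\le b$ and $j\in\N_i$ remote. The \emph{load} and the \emph{output} are
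\[
\Lambda_t=X_t+|I_{t+1}|J_t+|I_t|\Gamma_t,\qquad O_t=Y_t+\sum_{i\in I_t}\sigma_i^2 .
\]
\end{defn}

Expectations concerning a time interval are conditional on the past at its start. They are combined over successive intervals by the tower property.

If $i$ has a remote neighbor, all its neighbors have $x_j\ge b-2$. If also $y_i'\le b$, it has at most $2/w$ times as many remote neighbors as other neighbors. Hence
\begin{equation}\label{crude}
\text{an agent $i\in I_t$ contributes at most }1+\tfrac2w\,(|I_t|+X_{t,i})\text{ to }O_t .
\end{equation}

\begin{prop}\label{key}
For every $\ell$ there is $C_\ell$, depending only on $\ell,\delta,h,\eta$, such that every subsystem of width $\ell$ satisfies
\[
\E\isum O_t\le C_\ell\Big(|I_\alpha|^2+\E\isum\Lambda_t\Big).
\]
\end{prop}

This is trivial for $\ell<0$, when the sets are empty. \emph{We now fix $\ell\ge0$ and assume the proposition for width $\ell-\eta/2$.} Until it is proved, constants $C$ depend only on $\ell,\delta,h,\eta$.

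For an $\F_\alpha$-measurable real $q>0$, call a subsystem \emph{$q$-quiet} if
\[
\isum X_t\le q^2,\qquad\isum J_t\le q,\qquad\isum\Gamma_t\le q .
\]
Put $Z_t(z)=\sum_{i\in I_t}\min\{(z-y_i(t))_+/\eta,1\}$. Let $K\ge16/\eta^2$ be a constant, to be fixed in Lemma~\ref{barrier}.

\begin{defn}
Take a $q$-quiet subsystem of width $\ell$ and an $\F_\alpha$-measurable \emph{anchor} $a\in[b-\ell,b+\eta]$ with $Z_\alpha(a)\le q$. Starting from $\lambda_\alpha=a$, split $I_t$ into
\[
B_t=\{y_i<\lambda_t-\eta\},\qquad H_t=\{|y_i-\lambda_t|\le\eta\},\qquad R_t=\{y_i>\lambda_t+\eta\},
\]
and put
\[
U_t=H_t\cup R_t,\qquad W_t=\{i\in U_t:x_i\le\lambda_t+h\},\qquad\lambda_{t+1}=\frac1{|W_t|}\sum_{i\in W_t}x_i .
\]
The \emph{epoch} $[\alpha,\omega)$ ends at the first time $\omega\ge\alpha$ at which one of the following holds. The first applicable case defines $a^+$.
\begin{itemize}
\item[(a)] $\omega=\beta$. Then $a^+=b+2$.
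\item[(b)] $|\lambda_\omega-a|>\eta/2$. Then $a^+=\lambda_\omega$.
\item[(c)] $|H_\omega|<Kq$. Then $a^+=\lambda_\omega+\eta$.
\end{itemize}
\end{defn}

In all cases $|a^+-a|\ge\eta/2$ and $b-\ell-1\le a^+\le b+2$. When we discuss an epoch, ``inner'' and $\sum'$ refer to $[\alpha,\omega)$, and we write $\lambda=\lambda_t$, $\lambda'=\lambda_{t+1}$. In an inner step, both $\lambda$ and $\lambda'$ are within $\eta/2$ of $a$.

In every step of the epoch $W_t\supset H_t$, so $|W_t|\ge Kq$. The opinions of $W_t$ lie in $[\lambda-\eta-\delta,\lambda+h]$, an interval of length less than $1$. Call an agent \emph{low} if it is in $B_t$ or is an intruder. Call it \emph{high} if it is in $U_t\setminus W_t$ or is remote. Every agent is low, high, or in $W_t$. High agents have $x_j\ge\lambda'$, because $\lambda'\le\min\{\lambda+h,b+\delta\}$. Let $n_i^-$ and $n_i^+$ be the numbers of low and high neighbors of $i$.

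\begin{lem}\label{onestep}
In a step of an epoch, suppose that $x_i\ge\lambda+h-1$, as is the case for all $i\in U_t$. Let $u=\lambda'-x_i+1$. If $u>0$, then $|\N_i\cap W_t|\ge u|W_t|/(1+u)$. In all cases
\begin{equation}\label{deficit}
(\lambda'-y_i')_+\le n_i^-\min\{3/|W_t|,\ 2/d_i\}.
\end{equation}
\end{lem}
\begin{proof}
If $u\le0$, then $y_i'\ge x_i-1\ge\lambda'$. Otherwise $0<u\le2$ and $\N_i\cap W_t=\{j\in W_t:x_j\ge\lambda'-u\}$. The numbers $x_j-\lambda'$, $j\in W_t$, sum to zero and are at most $1$. This gives the first claim. It also shows that their sum over $\N_i\cap W_t$ is nonnegative. Only low neighbors can therefore pull $y_i'$ below $\lambda'$, and $d_i(\lambda'-y_i')\le un_i^-$. Finally $u/d_i\le(1+u)/|W_t|\le3/|W_t|$.
\end{proof}

Put $b_L=a-2\delta-7\eta$ and $L_t=\{i\in I_t:y_i\le b_L\}\subset B_t$. Then $(L_t)$ is a subsystem on $[\alpha,\omega)$ with right end $b_L$ and width $\ell-\eta/2$. Its quantities carry the superscript $L$. Define also
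\[
P_t=B_t\setminus(L_t\cap L_{t+1}),\qquad
G_t=\sum_{i\in W_t}\big(\min\{(y_i-\lambda)_+,\eta\}+c_i^0\big),\qquad
\kappa_t=\frac1{|W_t|}\sum_{i\in W_t}c_i .
\]

\begin{lem}\label{epoch}
In an epoch the following hold, with $C$ independent of $K$.
\begin{itemize}
\item[(i)] $|B_t|\le3q$ for $\alpha\le t<\omega$. If $\omega<\beta$, then $Z_\omega(a^+)\le2Kq$.
\item[(ii)] $\E\sum'(q|P_t|+O_t^L)\le Cq^2$.
\item[(iii)] $\E(a^+-a)\ge-C/K$, and
$\E\sum_{\alpha\le t<\omega}\big(G_t/|W_t|+\kappa_t+(\lambda_{t+1}-\lambda_t)^2\big)\le C$.
\end{itemize}
\end{lem}
\begin{proof}
(i) Call $i\in I_t$ \emph{disturbed} in step $t$ if $X_{t,i}>q$. There are at most $q$ such pairs $(i,t)$ with $t<\beta-1$. As long as $|B_t|\le3q$, an undisturbed agent has $n_i^-\le4q$. If it belongs to $U_t$, then \eqref{deficit} gives $y_i'\ge\lambda'-12/K\ge\lambda'-\eta$, so it does not enter $B_{t+1}$. Hence $B$ receives at most $q$ entries from $U$, and at most $q$ from outside $I$. Since $|B_\alpha|\le q$, induction gives $|B_t|\le3q$ for $t\le\omega$, $t<\beta$. It follows that there are at most $3q$ departures from $B$.

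In case (c), $Z_\omega(a^+)\le3q+Kq$. In case (b), at most $4q$ agents of $I_\omega$ lie outside $U_{\omega-1}$. By \eqref{deficit} and Lemma~\ref{basic}(ii), the sum of $(\lambda_\omega-y_i(\omega))_+$ over $U_{\omega-1}$ is at most $4|B_{\omega-1}|+3X_{\omega-1}/(Kq)\le13q$. So $Z_\omega(a^+)\le4q+13q/\eta$. Both bounds are at most $2Kq$.

(ii) Note first that
\begin{equation}\label{notlow}
\text{every agent that is not low has }x_j\ge a-\delta-2\eta=b_L+w .
\end{equation}
Let $A_t=B_t\setminus L_t$ and $A_t'=\{i\in B_t:y_i\ge a-\delta-3\eta\}$. Consider an inner step and an undisturbed agent $i\in A_t$ with $x_i\ge y_i-\eta$.

If $i\in A_t'$, then $x_i\ge a-\delta-4\eta\ge\lambda+h-1$. By \eqref{deficit}, $i$ leaves $B$.

For general $i\in A_t$ we have $\lambda'+\eta-1\le a-2\delta-8\eta\le x_i<\lambda-\eta+\delta$. So $i$ is a neighbor of every $j\in W_t$ with $x_j\le\lambda'+\eta$. As in Lemma~\ref{onestep}, these form at least a fraction $\eta/(1+\eta)\ge\eta/2$ of $W_t$. The at most $4q$ low neighbors of $i$ have $x_j\ge a-2$, and so \eqref{notlow} gives
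\[
y_i'\ge a-\delta-2\eta-\frac{8q}{\eta Kq/2}\ge a-\delta-3\eta .
\]
Thus $i$ leaves $B$ or belongs to $A_{t+1}'$.

Now apply Lemma~\ref{basic}(iii). There are at most $3q$ departures, at most $q$ disturbed pairs, and at most $3q$ agents in $B_{\omega-1}$. Summing over all steps of the epoch,
\[
\eta\,\E\sum|A_t'|\le7q,\qquad\eta\,\E\sum|A_t|\le7q+\E\sum|A_t'| .
\]
Hence $\E\sum|A_t|\le Cq$.

An agent entering $L$ comes from outside $I$, comes from $A_t$, or is disturbed. So $\E\sum'J_t^L\le Cq$. Departures from $L$ exceed entries by at most $q$, whence $\E\sum'|P_t|\le Cq$. By \eqref{notlow}, every intruder of $(L_t)$ is an intruder of $(I_t)$ or lies in $A_t$. Thus $X_t^L\le X_t+3q|A_t|$. Also $\Gamma_t^L\le\Gamma_t$. The induction hypothesis now gives $\E\sum'O_t^L\le Cq^2$.

(iii) Let $\Delta_t=\sum_{i\in H_t}(\lambda_t-y_i(t))_+$, so that $\Delta_\alpha\le\eta q$. By \eqref{notlow}, in an inner step,
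\begin{equation}\label{pairs}
\text{a pair $(i,j)$, $i\in U_t$, $j\in\N_i$ low, has $j\in P_t$ or is counted by $X_t+Y_t^L$.}
\end{equation}
Use the second bound in \eqref{deficit} for neighbors in $P_t$, and the first bound for the others. Agents of $H_{t+1}\setminus U_t$ contribute at most $\eta$ each. We obtain
\[
\Delta_{t+1}\le\eta(J_t+|P_t|)+4|P_t|+\frac{3(X_t+Y_t^L)}{Kq}.
\]
By (ii), $\E\sum_{\alpha\le t<\omega}\Delta_t\le Cq$.

We claim that
\begin{equation}\label{drift}
\E_t(\lambda'-\lambda+\kappa_t)\ge\E_t\frac{G_t}{|W_t|}-\frac{\Delta_t}{Kq}.
\end{equation}
With $u_i=y_i-\lambda$, we have $\lambda'-\lambda+\kappa_t=|W_t|^{-1}\sum_{i\in W_t}(u_i+\xi_i+c_i^0)$. If $\lambda+h\ge D$, then $W_t=U_t$, and \eqref{drift} follows from $\E\xi_i=0$. Otherwise $0\le\lambda+h<D$, and an agent $i\in U_t$ belongs to $W_t$ exactly when $u_i+\xi_i\le h$. Condition on the noises of all other agents. This fixes the value of $|W_t|$ on the event $\{i\in W_t\}$. For $u_i\ge0$ apply \eqref{adm}. For $u_i<0$ the agent is surely in $W_t$, and we use $\E\xi_i=0$. Summing over $i$ proves \eqref{drift}.

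By quietness, the $\kappa_t$ with $t<\beta-1$ sum to at most $1/K$. The step $\beta-1$ occurs only in case (a), where $\kappa_{\beta-1}\le\delta\le a^+-\lambda_\omega$. So $a^+\ge\lambda_\omega+\sum\kappa_t-1/K$, and summing \eqref{drift} yields $\E(a^+-a)\ge-C/K$. Since $|\lambda_\omega-a|\le1$ and $\sum\kappa_t\le1$, the same sum yields $\E\sum G_t/|W_t|\le C$. Finally, $\mu_t=\lambda_t-a+1$ lies in $[0,2]$, and
\[
\mu_\omega^2-1=\sum_{\alpha\le t<\omega}\big[(\lambda_{t+1}-\lambda_t)^2+2\mu_t(\lambda_{t+1}-\lambda_t)\big].
\]
Together with \eqref{drift}, this bounds the expected sum of squares.
\end{proof}

Next we chain epochs together. Take a $q$-quiet subsystem and an $\F_\alpha$-measurable $z\ge b-\ell$ such that at most $q$ agents of $I_\alpha$ have $y_i<z$. The \emph{run from $z$} starts with $\alpha_0=\alpha$ and $a_0=z$. While $a_k\in[z-\eta,b+\eta]$, it performs an epoch from time $\alpha_k$ with anchor $a_k$ and parameter $q_k=(2K)^kq$, and then sets $\alpha_{k+1}=\omega$ and $a_{k+1}=\max\{a^+,b-\ell\}$. Lemma~\ref{epoch}(i) ensures that $Z_{\alpha_k}(a_k)\le q_k$ at each stage. Let $\nu$ be the number of epochs performed.

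\begin{lem}\label{barrier}
There are constants $K$, $N$ and $p>0$ such that the following hold simultaneously with probability at least $p$, where $K_1=3(2K)^N$:
\begin{itemize}
\item[(i)] $\nu\le N$, and either $\alpha_\nu=\beta$ or $|I_{\alpha_\nu}|\le K_1q$;
\item[(ii)] at every $t\in[\alpha,\beta)$, at most $K_1q$ agents of $I_t$ have $y_i(t)<z-3\eta$.
\end{itemize}
\end{lem}
\begin{proof}
We show that $\nu\le N$ and $a_\nu>b+\eta$ with probability at least $p$. This is immediate if $z>b+\eta$, so assume otherwise. Let $f(a)=(a-b+\ell+1)^2$. For large $K$, Lemma~\ref{epoch}(iii) shows that each epoch increases $f(a_k)$ in conditional expectation by at least
\[
\eta^2/4-2(\ell+2)C/K\ge\eta^2/8 .
\]
Hence $\E\nu\le N_0:=8(\ell+3)^2/\eta^2$. Enlarging $K$, we get $\E a_\nu\ge z-N_0C/K\ge z-\eta/2$. Now either $a_\nu<z-\eta$ or $b+\eta<a_\nu\le z+\ell+2$. So the latter has probability at least $2p:=\eta/(2\ell+6)$. Take $N=\lceil N_0/p\rceil$, so that $\Prob\{\nu>N\}\le p$.

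Suppose that $\nu\le N$ and $a_\nu>b+\eta$. During the epochs, agents below $z-3\eta$ belong to $B_t$, and $|B_t|\le3q_N$. If $\alpha_\nu<\beta$, then $|I_{\alpha_\nu}|=Z_{\alpha_\nu}(a_\nu)\le q_N$, and at most $q$ agents enter afterwards. This proves (i) and (ii).
\end{proof}

Fix these constants and put $\theta=1/(4K_1)$. The next lemma handles the agents to the right of $H_t$. Its proof is in the Appendix.

\begin{lem}\label{output}
Let $s\ge1$ be $\F_\alpha$-measurable. If $|I_t|\le s$ for all $t$ and $\theta s\le q\le s$, then an epoch satisfies $\E\sum'O_t\le Cs^2$.
\end{lem}

\noindent\emph{Proof of Proposition~\ref{key}.}
Suppose first that the subsystem is $\theta s$-quiet and that $s/2\le|I_t|\le s$ throughout. Perform the run from $b-\ell$ with $q=\theta s$, stopping after at most $N$ epochs. By Lemma~\ref{output}, and by \eqref{crude} for the last step of each epoch, the expected output that it collects over steps $t<\beta-1$ is at most $Cs^2$. Since $K_1q<s/2$, Lemma~\ref{barrier}(i) shows that the run reaches $\beta$ with probability at least $p$. If it does not, start a new run where it stopped. The expected number of runs is at most $1/p$, so
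\begin{equation}\label{stage}
\E\isum O_t\le Cs^2 .
\end{equation}

In general, divide $[\alpha,\beta)$ into stages. Let $s_k$ be the size of $I_t$ at the start of stage $k$, and put $s=3s_k/2$. End the stage as soon as $\beta$ is reached, or $|I_t|\notin[3s_k/4,3s_k/2]$, or the load accumulated in the stage exceeds $\theta^2s^2$. A stage with $s_k=0$ has no output. Any other stage is $\theta s$-quiet, so \eqref{stage} applies to it.

Let $\Lambda^{(k)}$ be the load of a non-final stage $k$, including its last step. By \eqref{crude}, that last step has output at most $C(s_k^2+\Lambda^{(k)})$. From $|I_{t+1}|^2-|I_t|^2\le2|I_{t+1}|J_t$ we get $s_{k+1}^2\le s_k^2+2\Lambda^{(k)}$. If the stage ends through growth or through load, it follows that $s_k^2\le C\Lambda^{(k)}$. Otherwise $s_{k+1}<3s_k/4$. In all cases
\[
s_{k+1}^2\le\tfrac9{16}s_k^2+C\Lambda^{(k)} .
\]
Thus $\sum_ks_k^2\le C(|I_\alpha|^2+\sum'\Lambda_t)$. Summing over the stages completes the induction. \hfill$\Box$

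\medskip
\noindent\emph{Proof of Theorem~\ref{upper}.}
Fix an integer $\tau$. Apply Proposition~\ref{key} to $I_t=\V$ on $[0,\beta)$, where $\beta=\min\{T,\tau\}$ and $b=\ell=D$. Here $O_t=v$ and $X_t=J_t=0$, so
\begin{equation}\label{top}
v\,\E(\beta-1)_+\le C_D\Big(n^2+n\,\E\isum\Gamma_t\Big).
\end{equation}

Let $\rho_t=\max_iy_i(t)$. If $\rho_t\le h$, then all $x_i\le h+\delta<1$, so $T\le t+1$. Thus all inner steps precede the first time at which $\rho_t\le h$.

When $\rho_t>h$, consider $W=\{i:x_i\ge\rho_t-h\}=\{i:y_i+\xi_i\ge\rho_t-h\}$. This set is nonempty, contains every agent with $c_i>0$, and contains none with $c_i^0>0$. The agent with the largest $x_i$ is a neighbor of all of $W$, and its other neighbors lie lower. So $\rho_{t+1}$ is at most the mean of the $x_i$ over $W$. The conditioning used for \eqref{drift}, now with $\zeta=-\xi_i$, gives
\[
\E_t\rho_{t+1}\le\rho_t-\E_t\Gamma_t/n .
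\]
Hence $\E\sum'\Gamma_t\le nD$. Insert this in \eqref{top}, let $\tau\to\infty$, and use $v\le n$. We obtain $\E T\le Cn^2/v$ for every initial state. By Markov's inequality and the Markov property, each further block of $\lceil2Cn^2/v\rceil$ steps reaches $T$ with conditional probability at least $1/2$. Enlarging $C$ and undoing the rescaling finishes the proof. \hfill$\Box$

\medskip
We return to the original scale for the lower bound. It uses two separated groups that move as random walks, as does the analysis of unbounded spaces in \cite{SJYC}.

\begin{thm}\label{lower}
Suppose that the noises have mean zero, $|\xi_i(t)|\le\delta<\epsilon/2$, $v>0$ and $\epsilon+4\delta<1$. Then $\E T\ge(1-\epsilon-4\delta)^2n^2/(450v)$ for some $x(0)$.
\end{thm}
\begin{proof}
Let $r=(1-\epsilon-4\delta)/5$. Place $\lfloor n/2\rfloor$ agents at $\delta+r$ and the rest at $1-\delta-r$. As long as each group's mean is within $r$ of its starting point, the next step involves no truncation. In that step the members of a group remain mutual neighbors, and the groups stay at least $\epsilon+r$ apart. So each mean moves by the average noise of its group. Both groups have at least $n/3$ members, so the two step variances sum to at most $9v/n^2$. Kolmogorov's maximal inequality gives $\Prob\{T\le t\}\le9vt/(n^2r^2)$. Integrating yields $\E T\ge n^2r^2/(18v)$.
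\end{proof}

\noindent\emph{Proof of Theorem~\ref{main}.}
Here $v=m\sigma^2$, so it suffices to check admissibility.

In case (a), take $h=(\epsilon+\delta)/2$ and $\eta=h-2\delta$. If $u\le h-\delta$, the indicator in \eqref{adm} equals $1$, and the expectation is $u-\min\{u,\eta\}\ge0$. If $u>h-\delta$, then $u+\zeta\ge\eta$ surely.

In case (b), take $h=\epsilon/2$ and $\eta=(h-\delta)/2$. Since \eqref{adm} is linear in the law, we may assume that $\zeta$ is uniform on $[-r,r]$ with $r\le\delta$. If the event $\{u+\zeta\le h\}$ has positive probability, the conditional mean of $u+\zeta$ on it is either $u$ or $(u-r+h)/2\ge\eta$. \hfill$\Box$

\section{Examples}\label{examples}
The simulations in \cite{SCYC} use $\epsilon=0.21$ and uniform noise with $\delta=0.1\epsilon$. Both parts of Theorem~\ref{main} apply to these parameters. As $n$ grows, the worst-case expected time has order $n$ when half of the agents are controlled, and order $n^2$ when one is.

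For one controlled agent, \cite{SCYC} allows amplitudes up to $\epsilon$. Theorem~\ref{main}(i) does not extend to all such noises, because the agent can hold two clusters at a fixed distance.

\begin{prop}\label{lock}
Let $\epsilon\le1/4$, $3\epsilon/4<\delta\le\epsilon$ and $m=1$. Let the noise equal $\pm\delta$ with probability $1/2$ each. There is $c>0$ such that, for every large odd $n$, some initial state has $\E T\ge e^{cn}$.
\end{prop}
\begin{proof}
Rescale as before, so that $D\ge4$ and $3/4<\delta\le1$. Put $k=(n-1)/2$ noise-free agents at each of two points $a<b$. Let $g=b-a$ and
\[
\Phi(a,b)=\tfrac34(g-4\delta/3)^2+\tfrac12(\delta-a)_+^2+\tfrac12(b+\delta-D)_+^2 .
\]
This function is convex, has a Lipschitz gradient and compact sublevel sets, and has minimum $0$. Choose $\phi>0$ so small that on $\{\Phi\le\phi\}$ we have $g>1$, and $g$ is close to $4\delta/3$, and $a$ and $D-b$ exceed $\delta/2$.

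In this region, and for large $n$, the local average of the controlled agent has three states. It equals $a$ (state $A$), equals $b$ (state $B$), or equals $(a+b)/2+O(1/n)$ (state $M$). From $A$, the noise $-\delta$ leaves the agent a neighbor of the left group only, so it stays in $A$. The noise $+\delta$ makes it a neighbor of both groups, so it moves to $M$. From $M$, the noise $-\delta$ makes it a neighbor of the left group only, since $g/2+\delta>1$, so it moves to $A$. The remaining transitions are mirror images. The pair (state, sign of the noise) is thus an irreducible Markov chain with uniform stationary law on six points.

The left group moves only for the pairs $(A,-)$, $(A,+)$, $(M,-)$ and $(B,-)$. The displacements, multiplied by $k+1$, are respectively
\[
-\min\{\delta,a\},\qquad\delta,\qquad g/2-\delta+O(1/n),\qquad g-\delta .
\]
Their sum is $-\partial_a\Phi+O(1/n)$. The right group is symmetric.

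Consider a block of $\lfloor6\chi(k+1)\rfloor$ steps, for a small fixed $\chi>0$. For an irreducible finite Markov chain and any fixed $r>0$, the probability that some empirical frequency differs from its stationary value by more than $r$ decays exponentially in the number of steps \cite[Section~3.1]{DZ}. So, except with probability $e^{-c'n}$, the block moves $(a,b)$ by $-\chi\nabla\Phi+O(\chi^2+\chi r+1/n)$.

On $\{\phi/4\le\Phi\le\phi/2\}$ the gradient is bounded away from zero. Take $\chi$ and $r$ small and $n$ large. Then $\Phi$ varies by less than $\phi/4$ within a block, and a non-exceptional block that starts in $\{\Phi\le\phi/2\}$ also ends there. Start with $\Phi=0$ and the controlled agent at $a$. By a union bound, with probability at least $1/2$ we have $g>1$ throughout the first $\lfloor e^{c'n}/2\rfloor$ blocks.
\end{proof}

\section{Discussion and Conclusions}\label{conclusions}
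For admissible noise with $\epsilon+4\delta<1$, the worst-case expected time to quasi-consensus has order $n^2/v$. Up to constants, it depends on the control only through the total injected variance $v$. It does not matter which agents receive the noise or how the variance is shared among them. Within this class, a controller can trade the number of agents reached against the variance given to each.

Several questions remain. Our constant comes from an induction whose depth grows as $\epsilon$ decreases. It is very large, and we do not know its true dependence on $\epsilon$. We have not treated uniform noise at the endpoint $\delta=\epsilon/2$, nor the range $\epsilon/2<\delta\le\epsilon$ for one uniformly perturbed agent. Finally, the proof uses the order of the line throughout, and so does not cover multidimensional opinions.

\appendix
\section{Proof of Lemma~\ref{output}}
The sets $R_t$ form a subsystem on $[\alpha,\omega)$ with right end $b$ and width $\ell-\eta/2$, because $\lambda_t+\eta\ge a+\eta/2$. We bound its load and apply the induction hypothesis. The main difficulty is that agents may travel back and forth between $H_t$ and $R_t$.

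\medskip
\noindent\emph{1. Quantities controlled by the motion of $\lambda_t$.}
Given $\F_t$ and the noises outside $H_t$, the set $W_t$ is determined. Therefore $\E_t(\lambda'-\lambda)^2\ge s^{-2}\sum_{i\in H_t}\operatorname{Var}_t(x_i)$. Moreover $\operatorname{Var}_t(x_i)\ge\sigma_i^2-2\delta\,\E_t(c_i+c_i^0)$, and $\sum_{i\in H_t}(c_i+c_i^0)\le s\kappa_t+G_t$. Lemma~\ref{epoch}(iii) gives
\begin{equation}\label{var}
\E\isum\sum_{i\in H_t}\sigma_i^2\le Cs^2 .
\end{equation}

In an inner step, high agents have
\begin{equation}\label{high}
x_j\ge a+4\eta\ge\lambda'+2\eta .
\end{equation}
For inner steps, define $Q_t=\{i\in H_t:y_i'>\lambda'+\eta\}$ and
\[
M_t=X_t+\sum_{i\in U_t}n_i^-+\sum_{i\in H_t\setminus Q_t}n_i^+
+s\big(J_t+\Gamma_t+|P_t|+|W_t\setminus H_t|+|I_t\setminus I_{t+1}|\big).
\]
We claim that
\begin{equation}\label{budget}
\E\isum M_t\le Cs^2 .
\end{equation}
By \eqref{pairs}, $\sum_{U_t}n_i^-\le X_t+Y_t^L+s|P_t|$. Also $\eta|W_t\setminus H_t|\le G_t$, and there are at most $s+q$ departures from $I$. So quietness and Lemma~\ref{epoch} control all terms except the sum of the $n_i^+$.

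For $i\in H_t\setminus Q_t$, let $e_i=(y_i'-\lambda')_+\le\eta$. This agent is a neighbor of all of $W_t$, and its low neighbors have $x_j\ge\lambda'-2$. By \eqref{high},
\[
2\eta n_i^+-2n_i^-\le d_ie_i\le se_i+\eta(n_i^++n_i^-),
\]
so $\eta n_i^+\le3n_i^-+se_i$. Unless $i$ leaves $I$, the number $e_i$ is at most its term in $G_{t+1}$. Since $\E\sum G_t\le Cs$, this proves \eqref{budget}.

\medskip
\noindent\emph{2. Reduction to a bound on $Q_t$.}
The intruders of $(R_t)$ are the low agents and the agents of $H_t$. An agent entering $R$ comes from outside $I$, from $P_t$, or from $Q_t$. Hence
\begin{equation}\label{rload}
X_t^R+s(J_t^R+\Gamma_t^R)\le M_t+2s|Q_t| .
\end{equation}
Split $I_t$ into $L_t\cap L_{t+1}$, $R_t$, $H_t\setminus Q_t$ and $P_t\cup Q_t$. Using \eqref{crude} for the last part, we get
\[
O_t\le O_t^L+O_t^R+\sum_{i\in H_t}\sigma_i^2+C(M_t+s|Q_t|).
\]
By Lemma~\ref{epoch}(ii), \eqref{var}, \eqref{budget}, \eqref{rload} and the induction hypothesis for $(R_t)$, it remains to prove
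\begin{equation}\label{goal}
\E\isum|Q_t|\le Cs .
\end{equation}

\medskip
\noindent\emph{3. Dense steps and cheap returns.}
Put $g=\eta Kq/4$, so that $g\ge s/C$ and $\eta|W_t|\ge4g$. Call an inner step \emph{dense} if some $i\in H_t$ has $n_i^+\ge g$. For $i\in Q_t$,
\[
4g<d_i(y_i'-\lambda')=\sum_{j\in\N_i\setminus W_t}(x_j-\lambda')\le2(n_i^-+n_i^+).
\]
Consequently
\begin{equation}\label{nondense}
|Q_t|\le M_t/g\quad\text{in an inner step that is not dense.}
\end{equation}

An agent $j\in R_t$ \emph{returns} in an inner step if $y_j'\le\lambda'+\eta$. Let $\gamma>0$ be a small constant, chosen below. The return is \emph{cheap} if
\[
M_t<\gamma s^2,\qquad j\notin W_t,\qquad n_j^-<\gamma s,\qquad|\N_j\cap H_t|<\gamma s .
\]
If a returning agent $j\notin W_t$ has a neighbor $i\in H_t$, then $x_i<x_j$, so $i\notin Q_t$ by Lemma~\ref{basic}(i). Such pairs are thus counted in $M_t$. It follows that each of the four conditions fails for at most $M_t/(\gamma s)$ returning agents.

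Each agent of $Q_t$ leaves $I$ or enters $R$. Each departure from $R$ is a departure from $I$ or a return. So, over any interval of inner steps,
\begin{equation}\label{flow}
\sum|Q_t|\le s+\frac5{\gamma s}\sum M_t+\#\{\text{cheap returns}\}.
\end{equation}

Suppose that $j$ returns cheaply. It has fewer than $2\gamma s$ neighbors in $W_t$ and fewer than $\gamma s$ low neighbors, and all of them lie above $\lambda'-1$. By \eqref{high} and $y_j'\le\lambda'+\eta$, we get $\eta n_j^+\le3(1+\eta)\gamma s$. Hence
\[
d_j\le k:=5\gamma s/\eta .
\]
Take $\gamma$ so small that $2k<g$. We may assume $k\ge1$, since otherwise there are no cheap returns and \eqref{flow} proves \eqref{goal}.

Let $u=\lambda'-x_j+1$. If $u\ge\eta$, Lemma~\ref{onestep} would give $d_j\ge2g$. So $u<\eta$. Also $u\ge-\eta$, because $y_j'\ge x_j-1$. Therefore $j$ is a neighbor of every agent whose opinion $x_i$ lies in
\[
\mathcal Z=[a+2\eta,\ a+2-2\eta].
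\]
So in a step with a cheap return, at most $k$ agents have $x_i\in\mathcal Z$. On the other hand, high neighbors of agents of $H_t$ lie in $[a+4\eta,a+1+\delta+2\eta]\subset\mathcal Z$. So an inner step with at most $2k$ agents in $\mathcal Z$ is not dense.

\medskip
\noindent\emph{4. The case $b\le a+1-3\eta$.}
For $j\in R_t$, let $\mathcal E_j$ be the event that at most $k$ agents other than $j$ have $x_i\in\mathcal Z$. A cheap return of $j$ implies $\mathcal E_j$, and $\mathcal E_j$ is independent of $\xi_j$ given $\F_t$. By Lemma~\ref{basic}(iii), the conditional expected number of cheap returns in step $t$ is at most $\eta^{-1}\E_t|F_t|$, where
\[
F_t=\{j\in R_t:\mathcal E_j\text{ holds and }x_j\le y_j+\eta\}.
\]
Suppose that the step is inner and $F_t\ne\emptyset$. Then it is not dense, since $k+1\le2k$. Each $j\in F_t$ has $x_j\le a+1-2\eta$, and so has at least $2g$ neighbors in $W_t$ by Lemma~\ref{onestep}. Counting these pairs and using \eqref{nondense},
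\[
2g\,|F_t\setminus W_t|\le\sum_{i\in H_t\setminus Q_t}n_i^++s|W_t\setminus H_t|+s|Q_t|\le CM_t .
\]
Also $|F_t\cap W_t|\le M_t/s$. The last step of the epoch has $|F_t|\le s$. Hence the expected number of cheap returns is at most $Cs$, and \eqref{flow} gives \eqref{goal}.

\medskip
\noindent\emph{5. The case $b>a+1-3\eta$.}
Now remote agents have $x_j>a+1+\delta+2\eta$, so they have no neighbors in $H_t$. Put $z=a+2-3\eta$. Call time $t$ \emph{crowded} if at least $g$ agents of $R_t$ have $y_i(t)<z-3\eta$. If step $t$ is dense, then $g$ agents of $R_t$ have $y_i\le a+1+2\delta+2\eta<z-3\eta$, so time $t$ is crowded.

Suppose that step $t$ has a cheap return, so that it is not dense and $M_t<\gamma s^2$. We count the agents of $R_{t+1}$ with $y_i'<z$ according to the position of $x_i$.
\begin{itemize}
\item Those with $x_i<a+2\eta$ are not high. So they belong to $W_t\setminus H_t$ or have just entered $R$, and there are at most $M_t/s+M_t/g$ of them.
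\item At most $k$ have $x_i\in\mathcal Z$.
\item The agents with $x_i\in(z+\eta,z+\eta+1]$ are mutual neighbors. Their neighbors below this interval lie in $\mathcal Z$, so $y_i'\ge z+\eta-k/d_i$. Hence either there are at most $k/\eta$ such agents, or all of them have $y_i'\ge z$.
\item The agents with $x_i>z+\eta+1$ have $y_i'>z$.
\end{itemize}
The total is at most $q':=C'\gamma s$, with $C'$ independent of $\gamma$. We now fix $\gamma$ so that $K_1q'<g$ holds as well.

Let $\theta'>0$ be a small constant. Whenever an inner step $t$ has a cheap return and does not belong to an earlier phase, start a \emph{phase} at time $t+1$. The phase lasts up to and including the first step $t'$ such that $t'=\omega-1$, or time $t'$ is crowded, or $M_{t+1}+\dots+M_{t'}>\theta's^2$.

The steps of the phase before $t'$ are not dense. By \eqref{rload} and \eqref{nondense}, the subsystem $(R_t)$ restricted to the phase is $q'$-quiet if $\theta'$ is small enough. Apply Lemma~\ref{barrier}(ii) to it, with the level $z$. Given the past at the start of the phase, with probability at least $p$ the phase contains no crowded time.

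Phases without a crowded time end for one of the other two reasons. So there are at most $1+\sum'M_t/(\theta's^2)$ of them. By \eqref{budget}, the total number $\Theta$ of phases satisfies $p\,\E\Theta\le C$.

Within a phase, \eqref{nondense} applies to all steps but the last, which has $|Q_t|\le s$ if it is inner. The inner steps outside the phases form at most $\Theta+1$ intervals. Each interval has cheap returns only in its last step, hence at most $s$ of them. Applying \eqref{flow} to each interval gives
\[
\isum|Q_t|\le Cs(1+\Theta)+\frac Cs\isum M_t .
\]
Taking expectations proves \eqref{goal}, and with it the lemma. \hfill$\Box$

\end{document}
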